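# Anisotropic adaptive estimation at almost every point of an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pointwise estimation of a multivariate regression function when nothing is assumed about the design distribution. It may be unknown, unbounded or singular, and have any copula. The regression function is bounded and the noise is sub-Gaussian, with known bounds. We replace the convolution in the Goldenshluger–Lepski method by weights that reproduce piecewise polynomials on two grids at once. The selected estimator satisfies an oracle inequality whose constant depends only on the covariates and the estimation point. Our main result is that, for every design, the mean square of this constant at a point drawn from the design is at most $\exp(C\sqrt{\log n}\,\log\log n)$. Under Gaussian noise, a single estimator is then minimax up to a factor $n^{o(1)}$, at almost every point, over all anisotropic Hölder classes up to a prescribed order. For continuous marginals it also adapts to the warped classes. We show that the exceptional points cannot be removed. The proof rests on an extension to vector-labelled graphs of the fact that dense graphs have short cycles.

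**MSC 2020 subject classifications:** Primary 62G08; secondary 62C20, 05C35.

## 1. Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=r(X)+\varepsilon, \tag{1}$$
where the design $X$ has distribution $\mu$ on $\mathbb R^d$ and $\varepsilon$ is independent of $X$. The goal is to estimate $r$ at a point $x$. The smoothness of $r$ is unknown and may differ between coordinates. We ask whether one can adapt to it with no assumption on $\mu$.

The question of removing design assumptions goes back to Stone (1982). For the integrated risk, Kohler et al. (2009) replace compactness of the support by a moment condition. Warped estimators (Yang, 1981; Kerkyacharian and Picard, 2004) instead transform the covariates by their distribution functions. Chagny, Laloë and Servien (2019) extend warping to several dimensions and select an anisotropic bandwidth by the method of Goldenshluger and Lepski (2011). Their oracle inequality requires a known design whose copula density is bounded above and below on the estimation set. They leave bandwidth selection for an unknown design open.

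For pointwise estimation, the difficulty comes from anisotropy. When the windows are nested, the method of Lepski (1990) applies to very irregular designs (Gaïffas, 2007; Kpotufe and Garg, 2013). Anisotropic windows cross each other. Selection rules then compare two bandwidths through an auxiliary estimator, and they rely on the product or convolution structure of the kernels (Kerkyacharian et al., 2001; Goldenshluger and Lepski, 2008). Dependence between the covariates destroys this structure. It can be restored by assuming a uniform design (Chichignoud and Lederer, 2014), or by dividing by a design density that is bounded below (Bertin et al., 2016). Recent work treats an unknown design density (Bertin et al., 2026), and unbounded designs with known isotropic smoothness at most one (Zamolodtchikov, 2026).

Two general approaches come close to our question. Sample splitting gives distribution-free bounds for the integrated risk (Györfi et al., 2002, Chapter 7), but these do not give minimax rates at a given point. The theory of adaptation over convex classes (Cai and Low, 2005; Juditsky and Nemirovski, 2020) reduces the pointwise problem to comparisons between pairs of classes, but leaves the cost of these comparisons to be evaluated.

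We bound this cost for every design, under the following assumptions.

- $(H_r)$ The regression function satisfies $|r|\le1$.
- $(H_\varepsilon)$ The noise satisfies $\mathbb E[e^{t\varepsilon}]\le e^{t^2/2}$ for all real $t$.

Other known bounds reduce to these by rescaling $Y$. We construct an estimator of any fixed polynomial degree which satisfies a pointwise anisotropic oracle inequality. Its constant $\mathcal K(x)$ depends neither on $r$ nor on the responses, and
$$\int\mathbb E[\mathcal K(x)^2]\,\mu(dx)\le n^{o(1)}\qquad\text{uniformly in }\mu .$$
To our knowledge, this is the first pointwise anisotropic adaptation result that holds for all designs. Conversely, for some bivariate copulas every estimator loses a power of $n$ on a set of positive probability.

Section 2 describes the strategy. Section 3 defines the estimator and states the main result. Section 4 presents the theorem on graphs from which it follows. Section 5 gives the minimax consequences and the lower bound. Section 6 contains concluding remarks, and the proofs are in Section 7. Throughout, $n\ge16$.

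## 2. Estimation strategy

### 2.1. Warped and plain grids

Fix a degree $\ell\ge0$, let $L=\lceil(\log_2n)^2\rceil$, and write $X_0=x$. We code the points $X_0,\dots,X_n$ by vectors $\xi_i\in\mathbb Z^d$ in one of two ways:
$$\text{warped: }\ \xi_{ij}=\#\{0\le i'\le n:\ X_{i'j}\le X_{ij}\},\qquad\qquad \text{plain: }\ \xi_{ij}=\lfloor2^LX_{ij}\rfloor .$$
A *bandwidth* $h$ consists of one of these codings and a vector $(l_1,\dots,l_d)\in\{0,\dots,L\}^d$. The collection $\mathcal H_n$ of bandwidths has $2(L+1)^d$ elements. The data will thus also decide whether to warp.

The *cells* of $h$ are the boxes $\prod_j[2^{l_j}z_j,2^{l_j}(z_j+1))$, $z\in\mathbb Z^d$. Let $S_h$ be the space of vectors $(f_0,\dots,f_n)$ such that, on each cell, $f_i$ is a polynomial in $\xi_i$ of degree at most $\ell$ in each variable. Let $N_h\ge1$ be the number of $i\in\{0,\dots,n\}$ such that $\xi_i$ lies in the cell of $\xi_0$ or in one of its $3^d-1$ neighbours. The bias term and the stochastic term are
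$$B(h)=\min_{f\in S_h}\max_{0\le i\le n}|r(X_i)-f_i|,\qquad V(h)=\frac{\lambda}{\sqrt{N_h}},$$
where $\lambda^2=2\log\big(2(n+1)|\mathcal H_n|^2\big)$.

### 2.2. Doubly exact weights

For convolution kernels, $K_h+K_{h'}-K_h\star K_{h'}$ has a small bias as soon as one of $K_h$ and $K_{h'}$ does. The Goldenshluger–Lepski statistic is the difference between the estimators built on this kernel and on $K_h$. We keep this property and drop the convolution.

We call $k\in\mathbb R^n$ *exact for* $(h,h')$ if
$$\sum_{i=1}^nk_if_i=f_0\qquad\text{for all }f\in S_h\cup S_{h'} . \tag{2}$$
The *cost* of such weights is
$$1+\|k\|_1+\sqrt{N_h\wedge N_{h'}}\,\|k\|_2 .$$
The $\ell^1$ norm controls the bias and the $\ell^2$ norm controls the noise. Minimizing the cost under (2) is a convex program that involves only the covariates and $x$.

## 3. Oracle inequality for an arbitrary design

### 3.1. Collection of estimators

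If some exact weights have cost at most $\sqrt{N_h\wedge N_{h'}}$, let $k$ have minimal cost, denote this cost by $\kappa_{h,h'}$, and set
$$\widehat r_{h,h'}=\sum_{i=1}^nk_iY_i .$$
Otherwise set $\kappa_{h,h'}=\sqrt{N_h\wedge N_{h'}}$ and $\widehat r_{h,h'}=0$. Ties are broken by a fixed rule, here and below.

**Proposition 3.1.** *Assume $(H_r)$ and $(H_\varepsilon)$. Conditionally on the covariates, with probability at least $1-1/(n+1)$, we have for all $h,h'\in\mathcal H_n$*
$$|\widehat r_{h,h'}-r(x)|\le\kappa_{h,h'}\big(B(h)\wedge B(h')+V(h)\vee V(h')\big).$$

### 3.2. Estimator selection

Define
$$\widehat B(h)=\max_{h'\in\mathcal H_n}\left\{\frac{|\widehat r_{h,h}-\widehat r_{h,h'}|}{\kappa_{h,h}+\kappa_{h,h'}}-V(h')\right\}_+,\qquad \widehat h\in\arg\min_{h\in\mathcal H_n}\{\widehat B(h)+V(h)\}.$$
The estimator $\widehat r(x)$ is $\widehat r_{\widehat h,\widehat h}$ truncated to $[-1,1]$. It requires no estimate of a design density or of a copula. Set
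$$\mathcal K(x)=\max_{h,h'}\kappa_{h,h'}\ge1 .$$

**Theorem 3.1.** *Assume $(H_r)$ and $(H_\varepsilon)$. For every $x$ and all values of the covariates,*
$$\mathbb E\big[(\widehat r(x)-r(x))^2\mid X_1,\dots,X_n\big]\le60\,\mathcal K(x)^2\min_{h\in\mathcal H_n}\{B(h)^2+V(h)^2\}.$$

### 3.3. Size of the constant

By construction we only know that $\mathcal K(x)^2\le n+1$. Our main result is that it is much smaller on average, for every configuration of points.

**Theorem 3.2.** *There is a constant $C$, depending only on $d$ and $\ell$, for which the following holds with*
$$\Lambda_n=\exp\big(C\sqrt{\log n}\,\log\log n\big).$$
*Let $z_0,\dots,z_n$ be any points of $\mathbb R^d$. Let $\mathcal K_i$ be the value of $\mathcal K$ when $z_i$ is the estimation point and the other points are the covariates. Then*
$$\frac1{n+1}\sum_{i=0}^n\mathcal K_i^2\le\Lambda_n .$$
*Consequently, for every design distribution $\mu$, the function $\mathcal P_n(x)=\mathbb E[\mathcal K(x)^2]$ satisfies*
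$$\int\mathcal P_n\,d\mu\le\Lambda_n . \tag{3}$$
*If $\ell=0$, one can take $\Lambda_n=C(\log n)^{4d+5}$.*

## 4. Linear relations in dense graphs

Two bandwidths define a bipartite multigraph. The vertices are the cells of the two grids, and each point is an edge joining the two cells that contain it. Condition (2) is then a linear relation between edges.

In general, consider a bipartite multigraph in which each edge $e$ has a left endpoint $u_e$, a right endpoint $v_e$, and two labels $a_e,b_e\in\mathbb Z^m$. Attach a block of $m$ coordinates to each vertex. Let $w_e$ be the vector equal to $a_e$ in the block of $u_e$, to $b_e$ in the block of $v_e$, and to zero elsewhere. An edge $e$ is *$\Gamma$-represented* by a set $H$ of other edges if
$$w_e=\sum_{e'\in H}k_{e'}w_{e'}\qquad\text{with }\|k\|_1\le\Gamma .$$

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $m,D\ge1$ be integers and $\Gamma=(mD\log n)^{C_0\sqrt{\log n}}$. Suppose that the graph has $\nu$ vertices and at most $n+1$ edges, and that all labels have Euclidean norm at most $2^D$. If there are more than $\Gamma\nu$ edges, then some edge is $\Gamma$-represented by the others.*

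*If $m=1$ and all labels equal $1$, the same holds with $\Gamma=2\log_2n+2$.*

The last assertion is the classical existence of a short cycle, which underlies graph spanners (Althöfer et al., 1993). For $m\ge2$, a cycle need not give any relation. Counting dimensions gives a relation, but not a cheap one. Indeed, $\mathbb R^\nu$ contains $n$ unit vectors with inner products $O(\sqrt{\log n/\nu})$, and representing one of them by the others requires an $\ell^1$ norm of order at least $\sqrt{\nu/\log n}$.

The proof reweights the edges so that the random walk on the graph becomes hypercontractive, in the sense of Ahlswede and Gács (1976), and so that no label is an outlier at its vertex. One variational problem provides both properties. The relation is then read from a least squares projection, which we analyse by backfitting (Buja et al., 1989).

Three ingredients have antecedents. Passing to an extremal subgraph goes back to Erdős and Simonovits (1970). Removing outliers with a volume potential is due to Dunagan and Vempala (2004). The link between expansion of small sets and few large eigenvalues appears in Arora et al. (2015).

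Random subsampling, as used by Kapralov and Panigrahy (2012) for ordinary graphs, then gives relations that are also small in $\ell^2$.

**Corollary 4.1.** *Consider a graph with $\nu$ vertices and at most $n+1$ edges, with labels and $\Gamma$ as in either part of Theorem 4.1. For every integer $J\ge1$, all but at most $2J\Gamma\nu$ edges are represented by the others with coefficients satisfying*
$$\|k\|_1\le\Gamma\qquad\text{and}\qquad\|k\|_2^2\le2\Gamma^2/J .$$

## 5. Minimax adaptation

In this section the noise is standard Gaussian.

### 5.1. Adaptation at almost every point

Let $\beta\in(0,\infty)^d$ and $R>0$, and let $\ell_j$ be the largest integer strictly smaller than $\beta_j$. The Hölder class $\Sigma(\beta,R)$ consists of the functions $g$ on $\mathbb R^d$ such that $|g|\le1$ and, for every $j$,
$$|\partial_j^{\ell_j}g(y)-\partial_j^{\ell_j}g(y')|\le R\,|y_j-y_j'|^{\beta_j-\ell_j}$$
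whenever $y$ and $y'$ differ only in coordinate $j$.

When the marginal distribution functions $F_j$ of $\mu$ are continuous, the warped class $\Sigma_\mu(\beta,R)$ consists of the functions $g(F_1(x_1),\dots,F_d(x_d))$, where $g$ satisfies the same conditions on $[0,1]^d$.

For a class $\mathcal F$, the pointwise minimax risk is
$$\mathcal R_n(x,\mathcal F)=\inf_{\widetilde r}\sup_{r\in\mathcal F}\mathbb E[(\widetilde r-r(x))^2],$$
where the estimators may depend on $\mu$, $\mathcal F$ and $x$.

**Theorem 5.1.** *Let $\beta\in(0,\ell+1]^d$ and $R>0$. Let $\mathcal F$ be $\Sigma(\beta,R)$ or, if the marginals are continuous, $\Sigma_\mu(\beta,R)$. For every $\mu$ and every $x$,*
$$\sup_{r\in\mathcal F}\mathbb E[(\widehat r(x)-r(x))^2]\le C\,\mathcal P_n(x)\log(n)\,\mathcal R_n(x,\mathcal F),$$
*where $C$ depends only on $d,\ell,\beta,R$.*

By (3), $\mathcal P_n\le\Lambda_n/\delta$ outside a set of $\mu$-measure at most $\delta$. This set is the same for all classes and all regression functions.

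**Corollary 5.1.** *Compute $\widehat r$ from the first $2^{\lfloor\log_2n\rfloor}$ observations. For every $\mu$ there is a set of $\mu$-measure one such that, for every $x$ in this set and every class $\mathcal F$ of Theorem 5.1,*
$$\sup_{r\in\mathcal F}\mathbb E[(\widehat r(x)-r(x))^2]\le n^{o(1)}\,\mathcal R_n(x,\mathcal F).$$

The benchmark is the minimax risk of the design at hand. The estimator therefore also attains, up to $n^{o(1)}$, the faster rates available when the covariates lie on a curve or a fractal set.

### 5.2. The exceptional set is necessary

**Theorem 5.2.** *Let $d=2$, $0<\beta_1<\beta_2$, $R>0$, $\mathcal F_1=\Sigma((\beta_1,\beta_2),R)$ and $\mathcal F_2=\Sigma((\beta_2,\beta_1),R)$. There are $c,C>0$, depending only on $\beta_1,\beta_2,R$, with the following property. If $Cn^{\beta_1/\beta_2-1}\le\delta\le1/2$, there are a distribution $\mu$ with uniform marginals on $[0,1]$ and a set $A$ with $\mu(A)=\delta/4$ such that, for every $x\in A$ and every estimator $\widetilde r$, even one that knows $\mu$,*
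$$\max_{j=1,2}\ \frac{\sup_{r\in\mathcal F_j}\mathbb E[(\widetilde r-r(x))^2]}{\mathcal R_n(x,\mathcal F_j)}\ge c\,\delta^{-2\beta_1/(2\beta_1+1)} .$$

For the smallest admissible $\delta$, the loss is a power of $n$. Its exponent approaches $1$ when $\beta_1$ and $\beta_2/\beta_1$ are large.

Theorems 3.2 and 5.1 bound the first moment of this risk ratio under $\mu$. No higher moment can be bounded in the same generality. Given $q>1$, take $\beta_1>1/(2q-2)$. Theorem 5.2 then gives designs for which the $q$-th moment grows as a power of $n$.

A simpler example shows that "almost every" is needed in Corollary 5.1, even for a fixed design. Let $\beta_1<\beta_2\le1$ and $R=1$, let $\mu$ be uniform on $([0,1]\times\{0\})\cup(\{0\}\times[0,1])$, and let $x=0$. Averaging along the smoother axis gives $\mathcal R_n(0,\mathcal F_j)=O(n^{-2\beta_2/(2\beta_2+1)})$. With $a=n^{-\beta_1/(2\beta_1+1)}$, consider
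$$r_1(y)=\min(|y_1|^{\beta_1},a)\in\mathcal F_1,\qquad r_2(y)=a-\min(|y_2|^{\beta_1},a)\in\mathcal F_2 .$$
They differ by $a$ at the origin, while $n\int(r_1-r_2)^2d\mu\le1$. By (4) below, no estimator has risk $o(n^{-2\beta_1/(2\beta_1+1)})$ on both classes.

## 6. Concluding remarks

Dependence between the covariates can prevent anisotropic adaptation at particular points. Up to a factor $n^{o(1)}$, it cannot do so at a typical point, whatever the copula and the marginals.

We do not know whether $\Lambda_n$ can be replaced by a power of $\log n$ when $\ell\ge1$. A polylogarithmic version of Theorem 4.1 would suffice. Our results concern pointwise risk, bounded functions and sub-Gaussian noise. They do not contain the integrated bounds of Chagny et al. (2019), which allow Nikol'skiĭ smoothness and noise with finitely many moments.

## 7. Proofs

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). Under standard Gaussian noise, if $n\int(r_1-r_2)^2d\mu\le C$, then every estimator satisfies
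$$\max_{j=1,2}\mathbb E_{r_j}[(\widetilde r-r_j(x))^2]\ge\tfrac1{16}e^{-C/2}(r_1(x)-r_2(x))^2 . \tag{4}$$
We also fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$.

### 7.1. Proof of Proposition 3.1

Suppose that $\widehat r_{h,h'}=\sum k_iY_i$. Applying (2) to the best approximations of $r$ in $S_h$ and in $S_{h'}$ gives
$$\Big|\sum_ik_ir(X_i)-r(x)\Big|\le(1+\|k\|_1)\,\big(B(h)\wedge B(h')\big).$$
By $(H_\varepsilon)$ and a union bound, outside an event of probability at most $2|\mathcal H_n|^2e^{-\lambda^2/2}=1/(n+1)$, all such pairs satisfy
$$\Big|\sum_ik_i\varepsilon_i\Big|\le\lambda\|k\|_2=\sqrt{N_h\wedge N_{h'}}\,\|k\|_2\,\big(V(h)\vee V(h')\big).$$
For the remaining pairs, the error is $|r(x)|\le1\le\lambda=\kappa_{h,h'}(V(h)\vee V(h'))$. ∎

### 7.2. Proof of Theorem 3.1

Write $\mathcal K=\mathcal K(x)$. On the event of Proposition 3.1, for all $h,h'$,
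$$|\widehat r_{h,h}-\widehat r_{h,h'}|\le(\kappa_{h,h}+\kappa_{h,h'})\big(B(h)+V(h)+V(h')\big).$$
Hence $\widehat B(h)\le B(h)+V(h)$, and so $\widehat B(\widehat h)+V(\widehat h)\le B(h)+2V(h)$. It follows that
$$\begin{aligned}
|\widehat r(x)-r(x)|&\le|\widehat r_{\widehat h,\widehat h}-\widehat r_{\widehat h,h}|+|\widehat r_{\widehat h,h}-r(x)|\\
&\le2\mathcal K\big(\widehat B(\widehat h)+V(h)\big)+\mathcal K\big(B(h)+V(h)+V(\widehat h)\big)\\
&\le\mathcal K\big(3B(h)+7V(h)\big).
\end{aligned}$$
The square is at most $58\,\mathcal K^2(B(h)^2+V(h)^2)$. The complementary event contributes at most $4/(n+1)\le2V(h)^2$. ∎

### 7.3. Proof of Theorem 4.1

We begin with the last assertion. A graph with more than $2\nu$ edges has a subgraph of minimum degree at least $3$, and hence a cycle of length at most $2\log_2\nu+2$. The alternating sum of the $w_e$ along this cycle vanishes.

For the general case, let $E$ be the edge set and put
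$$\alpha=\frac{\log\log n}{\sqrt{\log n}}\in(0,1),\qquad s=\frac2{1+\alpha},\qquad s'=\frac2{1-\alpha},\qquad T=\lceil\sqrt{\log n}\,\rceil .$$
The exponents $s<2<s'$ are conjugate.

**Step 1. Bounding the degrees.** Let $\Delta=\lceil|E|/\nu\rceil>\Gamma$. Split each vertex into as few copies as possible, each of degree at most $\Delta$. The new graph has at most $\nu+2|E|/\Delta\le3\nu$ vertices, and $3\nu\le n$ when $\Gamma\ge6$. A relation in the new graph gives the same relation in the original one, by adding up the blocks of the copies. We work in the new graph from now on.

**Step 2. A volume potential.** Let $H\subset E$ and let $z$ be a vertex. Consider the labels at $z$ of the edges of $H$ incident to $z$, and let $\varrho$ be their rank. Let $\mathrm{vol}$ be the largest $\varrho$-dimensional volume of a parallelepiped spanned by $\varrho$ of them, with $\mathrm{vol}=1$ if $\varrho=0$. Since $\mathrm{vol}^2$ is a positive integer, $1\le\mathrm{vol}\le2^{mD}$. Define
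$$\Phi_z(H)=(mD+1)\varrho+\log_2\mathrm{vol},\qquad\theta=\frac1{3m^2D},\qquad\omega_z(H)=2^{\theta\Phi_z(H)}\in[1,2].$$
Deleting edges never increases $\Phi_z$. It lowers $\Phi_z$ by at least $1$ if the rank drops.

Let $\phi$ be a linear form, and suppose that the maximum $M$ of $|\phi|$ on these labels is positive. We claim that
$$\text{deleting the edges at }z\text{ on which }|\phi|>M/(2m)\text{ lowers }\Phi_z\text{ by at least }1. \tag{5}$$
We may assume that the rank is unchanged. Take a basis of maximal volume among the remaining labels, and expand in it a label on which $|\phi|=M$. The absolute values of the coefficients sum to at least $2m$, so one of them is at least $2$. Exchanging the corresponding basis vector for this label at least doubles the volume. This proves (5).

**Step 3. The variational problem.** Maximize
$$Z=\sum_{e\in H}f(u_e)g(v_e)$$
over $H\subset E$ and nonnegative functions $f,g$ such that
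$$\sum_u\omega_u(H)f(u)^s\le1,\qquad\sum_v\omega_v(H)g(v)^s\le1 .$$
The maximum is attained. Taking $H=E$ and $f=g=(6\nu)^{-1/s}$ shows that
$$Z\ge\frac{|E|}{(6\nu)^{1+\alpha}}\ge\frac{\Delta}{24\,n^\alpha}. \tag{6}$$
Fix a maximizer. By monotonicity of $\omega$, we may delete the edges for which $f(u_e)g(v_e)=0$. Then
$$p_e=f(u_e)g(v_e)/Z$$
is a positive probability on $H$. In the rest of this proof, norms of functions refer to $p$, and functions of a left or right vertex are regarded as functions on $H$. Let $P_0$ and $Q_0$ be the conditional expectations given the left and the right endpoint.

Let $G_u=\sum_{e\in H:\,u_e=u}g(v_e)$. For fixed $H$ and $g$, Hölder's inequality shows that the maximum over $f$ equals
$$\Big(\sum_u\big(G_u\,\omega_u(H)^{-1/s}\big)^{s'}\Big)^{1/s'} . \tag{7}$$
Its equality case shows that the left marginal of $p$ is
$$\pi(u)=f(u)G_u/Z=\omega_u(H)f(u)^s,$$
and the same holds on the right.

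Let $\phi$ and $\psi$ be nonnegative functions of the left and the right vertex. Comparing $(f,g)$ with the normalized pair $(f\phi,g\psi)$ gives $\mathbb E_p[\phi\psi]\le\|\phi\|_s\|\psi\|_s$. By duality, $\|P_0\psi\|_{s'}\le\|\psi\|_s$ and $\|Q_0\phi\|_{s'}\le\|\phi\|_s$. Applying this to $|\psi|^{t/s}$ and $|\phi|^{t/s}$, and using Jensen's inequality, we obtain for functions of any sign
$$\|P_0\psi\|_{ts'/s}\le\|\psi\|_t,\qquad\|Q_0\phi\|_{ts'/s}\le\|\phi\|_t\qquad(t\ge s). \tag{8}$$

Next, fix a left vertex $u$ of $H$ and a linear form $\phi$ as in (5). Let $\tau$ be the conditional probability, given $u$, of the edges deleted in (5). Deleting them multiplies $G_u$ by $1-\tau$ and $\omega_u$ by at most $2^{-\theta}$. The other terms of (7) are unchanged, and $g$ remains feasible. Maximality forces $(1-\tau)2^{\theta/s}\le1$, so $\tau\ge1-2^{-\theta/2}\ge\theta/4$. Therefore
$$\max_{e\in H:\,u_e=u}\phi(a_e)^2\le\gamma\,\mathbb E_p[\phi(a_e)^2\mid u_e=u],\qquad\gamma=\frac{16m^2}\theta=48m^4D . \tag{9}$$
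The same bound holds at the right vertices.

**Step 4. A trace bound.** The Hilbert–Schmidt norm of an operator $O$ on $L^2(p)$ satisfies
$$\|O\|_{\mathrm{HS}}^2=\sum_ep_e\sup_{\|y\|_2\le1}(Oy)(e)^2 . \tag{10}$$
Let $O=P_0Q_0P_0\cdots$ have $T+1$ alternating factors. By (8), $O$ is a contraction from $L^2$ to $L^q$, where
$$q=2(s'/s)^T\ge2e^{2\alpha T}\ge2(\log n)^2 .$$
Since $Oy$ is a function of the left vertex, $|Oy(u)|\le\pi(u)^{-1/q}\|y\|_2$. There are at most $n$ vertices, so (10) and concavity give
$$\operatorname{tr}\big((P_0Q_0)^T\big)=\|O\|_{\mathrm{HS}}^2\le\sum_u\pi(u)^{1-2/q}\le n^{2/q}\le2 .$$
Here and below, the superscript $T$ denotes a power.

Let $\mathcal U$ be the space of functions $e\mapsto\phi_{u_e}(a_e)$ on $H$, where the $\phi_u$ are arbitrary linear forms. Define $\mathcal V$ in the same way on the right. Let $P$ and $Q$ be the orthogonal projections on $\mathcal U$ and $\mathcal V$ in $L^2(p)$. We write operators as matrices, so that $(Oy)(e)=\sum_{e'}O_{ee'}y(e')$.

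At each vertex, (9) bounds the diagonal of the reproducing kernel for the conditional law by $\gamma$. By the Cauchy–Schwarz inequality, the whole kernel is bounded by $\gamma$. Thus
$$|P_{ee'}|\le\gamma(P_0)_{ee'},\qquad|Q_{ee'}|\le\gamma(Q_0)_{ee'},\qquad\operatorname{tr}\big((PQ)^T\big)\le2\gamma^{2T}. \tag{11}$$

**Step 5. Backfitting.** Let $\Pi$ be the orthogonal projection on $\mathcal U+\mathcal V$, and let $\Psi=I-P-Q$. Since $\Psi$ is the identity on the orthogonal complement of $\mathcal U+\mathcal V$,
$$\Pi=I-\Psi^T+\Psi^T\Pi . \tag{12}$$
On the Hilbert space $\mathcal U\times\mathcal V$, define $\mathcal D(y,y')=y+y'$ and $\mathcal T(y,y')=(Py',Qy)$. Then
$$\mathcal D\mathcal D^*=P+Q,\qquad\mathcal D^*\mathcal D=I+\mathcal T .$$
These two operators have the same nonzero eigenvalues. The eigenvalues of $\Psi$ on $\mathcal U+\mathcal V$ are therefore among those of $-\mathcal T$, with multiplicity. Hence
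$$\|\Psi^T\Pi\|_{\mathrm{HS}}^2\le\operatorname{tr}(\mathcal T^{2T})=2\operatorname{tr}\big((PQ)^T\big)\le4\gamma^{2T}.$$

Let $\rho_e=\sum_{e'}|\Pi_{ee'}|=\sup_{|y|\le1}|\Pi y(e)|$. By (11), $\Psi$ has norm at most $1+2\gamma$ on $L^\infty$. Since $|y|\le1$ implies $\|y\|_2\le1$, (10) and (12) yield
$$\sum_ep_e\rho_e\le1+(1+2\gamma)^T+2\gamma^T\le4(3\gamma)^T . \tag{13}$$

**Step 6. Removing the diagonal.** Let $H_1=\{e\in H:\Pi_{ee}>1/2\}$. Take $H'\subset H_1$, and suppose that it has $\nu'$ endpoints. The operator $\mathbf 1_{H'}\Pi\mathbf 1_{H'}$ has norm at most $1$ and rank at most $m\nu'$. Its trace is at least $|H'|/2$, so $|H'|\le2m\nu'$. By Hall's theorem, we can assign each edge of $H_1$ to one of its endpoints so that every vertex receives at most $2m$ edges.

The constraints of Step 3 imply $\sum_uf(u)^2\le1$ and $\sum_vg(v)^2\le1$. All degrees are at most $\Delta$. By the Cauchy–Schwarz inequality, the sum of $f(u_e)g(v_e)$ over the edges assigned to the left is at most $\sqrt{2m\Delta}$, and likewise on the right. With (6),
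$$p(H_1)\le\frac{2\sqrt{2m\Delta}}Z\le48\,n^\alpha\sqrt{\frac{2m}\Gamma}\le\frac12 .$$
The last inequality holds for $C_0$ large, because $n^\alpha=(\log n)^{\sqrt{\log n}}$.

By (13), some $e\in H\setminus H_1$ has $\rho_e\le8(3\gamma)^T$. Every coordinate of $e'\mapsto w_{e'}$ belongs to $\mathcal U+\mathcal V$, so $w_e=\sum_{e'}\Pi_{ee'}w_{e'}$. Therefore
$$w_e=\sum_{e'\ne e}\frac{\Pi_{ee'}}{1-\Pi_{ee}}\,w_{e'} .$$
The coefficients have $\ell^1$ norm at most $16(3\gamma)^T$, which is at most $\Gamma$ for $C_0$ large. ∎

### 7.4. Proof of Corollary 4.1

Colour the edges independently and uniformly with $J$ colours. Let $q_e$ be the probability that $e$ is not $\Gamma$-represented by the other edges of colour $1$. This event does not depend on the colour of $e$.

Consider the edges of colour $1$ for which the event occurs. None of them is $\Gamma$-represented by the others, so by Theorem 4.1 there are at most $\Gamma\nu$ of them. Taking expectations gives $\sum_eq_e\le J\Gamma\nu$. Hence $q_e\le1/2$ for all but at most $2J\Gamma\nu$ edges.

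For such an edge, the expected number of colours that $\Gamma$-represent it is at least $J/2$. Some colouring thus provides at least $J/2$ representations with disjoint supports. Their average has the required norms. ∎

### 7.5. Proof of Theorem 3.2

Fix $h,h'$. The codes of $z_0,\dots,z_n$ do not depend on which of them is the estimation point. Form the graph whose left vertices are the occupied cells of $h$, whose right vertices are the occupied cells of $h'$, and whose edges are the indices $0,\dots,n$.

The label of $i$ at a cell is the vector of the $m=(\ell+1)^d$ monomials in the difference between its code and the lower corner of the cell. It is an integer vector of norm at most $2^D$, with $D=d\ell L+m$. A representation of $w_i$ by the other edges is precisely a vector of exact weights for the estimation point $z_i$. Theorem 4.1 applies with
$$\Gamma\le\exp\big(C\sqrt{\log n}\,\log\log n\big),$$
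and with $\Gamma=2\log_2n+2$ if $\ell=0$.

Let $\kappa_i$ and $n_i$ be the values of $\kappa_{h,h'}$ and $N_h\wedge N_{h'}$ at $z_i$. For a power of two $N\le n+1$, let $E_N=\{i:N\le n_i<2N\}$. In each grid, a point belongs to the neighbourhoods of $3^d$ cells. The edges of $E_N$ therefore have at most $2\cdot3^d(n+1)/N$ endpoints.

Apply Corollary 4.1 to $E_N$ with $J\in\{1,2,4,\dots,N\}$. All but at most $4\cdot3^d\,\Gamma(n+1)J/N$ indices of $E_N$ satisfy $\kappa_i\le1+\Gamma+2\Gamma\sqrt{N/J}$, and hence
$$\kappa_i^2\le16\,\Gamma^2N/J . \tag{14}$$
For $J=1$, (14) holds for all $i\in E_N$, because $\kappa_i^2\le n_i<2N$. If $i$ never violates (14), then $\kappa_i^2\le16\Gamma^2$. If $J$ is the first value at which it does, then $\kappa_i^2\le32\Gamma^2N/J$. Summing,
$$\sum_{i\in E_N}\kappa_i^2\le16\,\Gamma^2|E_N|+128\cdot3^d\,\Gamma^3(n+1)\log_2N .$$
We sum over $N$ and bound the maximum over $(h,h')$ by a sum. This gives
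$$\frac1{n+1}\sum_i\mathcal K_i^2\le C\,|\mathcal H_n|^2\,\Gamma^3(\log n)^2,$$
which implies both stated values of $\Lambda_n$. Finally, (3) follows from the exchangeability of $n+1$ independent points with law $\mu$. ∎

### 7.6. Proof of Theorem 5.1

Constants in this proof depend only on $d,\ell,\beta,R$. For the plain class, let $U_i=X_i$ and $g=r$. For the warped class, let $U_{ij}=F_j(X_{ij})$. In both cases $r(X_i)=g(U_i)$, and $U_0$ is deterministic. Define
$$M(t)=\mathbb P\big(|U_{1j}-U_{0j}|\le t^{1/\beta_j}\text{ for all }j\big),\qquad t_n=1\wedge\inf\{t>0:\ nt^2M(t)\ge1\}.$$
Note that $t_n\ge n^{-1/2}$. We prove that
$$\mathcal R_n(x,\mathcal F)\ge c\,t_n^2,\qquad\sup_{r\in\mathcal F}\mathbb E[(\widehat r(x)-r(x))^2]\le C\,\mathcal P_n(x)\log(n)\,t_n^2 . \tag{15}$$

**Lower bound.** Let $t=t_n/2$. For $c$ small, the function $g(y)=ct\prod_j\chi((y_j-U_{0j})/t^{1/\beta_j})$ satisfies the Hölder conditions. Since $nt^2M(t)<1$, it suffices to apply (4) to this function and to zero.

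**Upper bound.** The loss is at most $4$ and $\mathcal P_n\ge1$. We may therefore assume that $n$ exceeds a constant and that
$$t:=t_n\sqrt{8\log n}\le1 .$$
Put $\eta_j=t^{1/\beta_j}$. By right continuity of $M$, we have $nM(t)\ge t_n^{-2}\ge8\log n$. By the Chernoff bound, with probability at least $1-1/n$, the box defining $M(t)$ contains at least $t_n^{-2}/2$ sample points.

We shall find a bandwidth $h$ and points $\widetilde U_0,\dots,\widetilde U_n$ such that, outside an event of probability at most $C/n$:

- (a) the sample points in this box are counted in $N_h$;
- (b) $|g(U_i)-g(\widetilde U_i)|\le Ct$ for all $i$;
- (c) within each cell, the $\widetilde U_i$ lie in a box with sides at most $C\eta_j$, and $\widetilde U_{ij}$ is a fixed multiple of $\xi_{ij}$ whenever $\beta_j>1$.

These properties suffice. By (a), $V(h)\le Ct$. On each box of (c), interpolate $g$ on a tensor grid with $\ell_j+1$ equally spaced nodes in direction $j$. The univariate interpolation operators are bounded in supremum norm. Replacing the coordinates one at a time therefore gives an error at most $C\sum_j\eta_j^{\beta_j}=Cdt$. The interpolant depends only on the coordinates with $\beta_j>1$, so it defines an element of $S_h$. With (b), this gives $B(h)\le Ct$. Theorem 3.1 then yields (15), the excluded event contributing at most $C/n\le Ct^2$.

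To check (b), we use that $g$ is Hölder of order $\beta_j\wedge1$ in direction $j$, with a constant at most $C$. For $\beta_j>1$, this follows by interpolation between $|g|\le1$ and the Hölder condition.

*Plain class.* Take the plain coding, $\widetilde U_i=2^{-L}\xi_i$, and the smallest $l_j$ with $2^{l_j-L}\ge\eta_j$. For $n$ large, $2^{-L(\beta_j\wedge1)}\le n^{-1/2}\le t$. Hence $2^{l_j-L}\le2\eta_j$, and (a)–(c) follow.

*Warped class.* The variables $U_{1j},\dots,U_{nj}$ are uniform. Almost surely, $U_{0j},\dots,U_{nj}$ are distinct and ordered in the same way as $X_{0j},\dots,X_{nj}$. Apply the Chernoff bound to the intervals with endpoints in $\mathbb Z/n$, and the Dvoretzky–Kiefer–Wolfowitz inequality. With probability at least $1-C/n$, for all $i,j$ and all intervals $I\subset[0,1]$,
$$\tfrac12n|I|-C_1\log n\le\#\{i':U_{i'j}\in I\}\le2n|I|+C_1\log n,\qquad\Big|\frac{\xi_{ij}}{n+1}-U_{ij}\Big|\le C_1\sqrt{\frac{\log n}n},$$
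where $\xi$ is the warped coding.

Uniform marginals imply $M(t)\le2\eta_j$, so $n\eta_j\ge\log n$. Take the smallest $l_j$ with $2^{l_j}\ge(2+C_1)n\eta_j$. It is at most $L$ for $n$ large. The upper bound on the counts gives (a). The lower bound shows that, within a cell, the $U_{ij}$ vary by at most $C\eta_j$.

Set $\widetilde U_{ij}=\xi_{ij}/(n+1)$ if $\beta_j>1$, and $\widetilde U_{ij}=U_{ij}$ otherwise. Then (c) holds, and (b) follows from $t\ge\sqrt{\log n/n}$. ∎

### 7.7. Proof of Corollary 5.1

By (3) and the Borel–Cantelli lemma, for $\mu$-almost every $x$ we have $\mathcal P_{2^k}(x)\le k^2\Lambda_{2^k}$ for all large $k$. If $2^k\le n<2^{k+1}$, the definition of $t_n$ gives $t_{2^k}\le\sqrt2\,t_n$. We conclude by (15). ∎

### 7.8. Proof of Theorem 5.2

**The design.** Let $k=\lceil\beta_2\rceil$. Divide $[0,1]$ into blocks of length $H$, where
$$1/H=\big\lceil n^{\beta_1/((2\beta_1+1)\beta_2)}\big\rceil,$$
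and put $\eta=H/k$. Draw the first coordinate uniformly, and draw the second in the same block as follows. With probability $\delta$, it is uniform on the block. With probability $1-\delta$, it is uniform among the $k$ points of the block that are congruent to the first coordinate modulo $\eta$.

The resulting law $\mu$ is symmetric and has uniform marginals. Its singular part is carried by a finite union $\mathcal L$ of segments. Let $A$ be the set of points $x$ whose coordinates lie in the same block and for which both $x_1$ and $x_1-x_2$ are at distance at least $\eta/4$ from $\eta\mathbb Z$. Then $\mu(A)=\delta/4$.

Set $h=n^{-1/(2\beta_1+1)}$ and $h'=(n\delta)^{-1/(2\beta_1+1)}$. For $C$ large, the condition on $\delta$ gives $h\le h'\le\eta/4$.

**Known smoothness.** Let $x\in A$ and $r\in\mathcal F_1$. Let $K$ be a bounded kernel which integrates to $1$ and whose moments of positive order less than $\beta_1$ vanish. Choose it supported on $[0,1]$ or on $[-1,0]$, so that $u\mapsto K((u-x_1)/h)$ is supported in the block of $x_1$.

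For $y\in\mathcal L$ in this block, let $W(y)$ be the Lagrange weight of the node $y_2$ for interpolation at $x_2$ from the $k$ points of the block congruent to $y_1$. These weights are bounded in terms of $k$, and the interpolation error for $r(y_1,\cdot)$ is $O(H^{\beta_2})$. The estimator
$$\frac{k}{(1-\delta)nh}\sum_{i:\,X_i\in\mathcal L}Y_i\,K\Big(\frac{X_{i1}-x_1}h\Big)W(X_i)$$
thus has bias $O(h^{\beta_1}+H^{\beta_2})$ and variance $O(1/(nh))$. The same construction applies to $\mathcal F_2$ with the coordinates exchanged. Hence
$$\mathcal R_n(x,\mathcal F_j)\le Cn^{-2\beta_1/(2\beta_1+1)},\qquad j=1,2. \tag{16}$$

**Unknown smoothness.** Let
$$\varphi(u)=c\,h'^{\beta_1}\sum_z\chi\Big(\frac{u-z}{h'}\Big),$$
where $z$ runs over the $k$ points of the block of $x_1$ that are congruent to $x_1$. These bumps are disjoint and contained in the block. For $c$ small, $r_1(y)=\varphi(y_1)$ belongs to $\mathcal F_1$ and $r_2(y)=\varphi(y_2)$ belongs to $\mathcal F_2$.

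The two functions coincide on $\mathcal L$, so
$$n\int(r_1-r_2)^2d\mu\le4n\delta\int\varphi^2\le Cn\delta\,h'^{2\beta_1+1}=C .$$
On the other hand, $r_1(x)-r_2(x)=c\,h'^{\beta_1}$. By (4), every estimator has risk at least $c'(n\delta)^{-2\beta_1/(2\beta_1+1)}$ at one of these two functions. Dividing by (16) completes the proof. ∎
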